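\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\lossM}{\ell_{\mathrm{M}}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\len}{len}

\title{Geometric Characterization of the Pairing Property\\ in Median Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
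\maketitle

\begin{abstract}
A multiset of vertices can have a median without being symmetric about it. A
graph has the pairing property if every even multiset of vertices splits into
pairs joined by shortest paths through one common vertex. It has the
double-pairing property if this holds whenever all multiplicities are even. We
characterize both properties. A connected graph has the double-pairing property
exactly when it is modular and has no induced cube or $K_{3,3}$. It has the
pairing property exactly when it also has no isometric copy of one
$16$-vertex graph, or equivalently when every multiset of six vertices can be
paired. The characterizations extend to all finite metric spaces and give
recognition in $O(n^4)$ and $O(n^5)$ time, respectively. This answers a question
of B\'en\'eteau, Chalopin, Chepoi, and Vax\`es, who placed double pairing in
co-NP and left open even its membership in NP. The proof treats a pairing as a
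reflection, like the one in a recent excess-risk analysis in predict-then-optimize
learning, and turns every failure of balance into a descent step of length one
or two. We also determine the metric losses for which the structured support
vector machine has a consistent decoder, with optimal universal regret
constant $2$, and show that the only finite-dimensional normed spaces with the
pairing property are $\ell_\infty^k$ for $k\leq3$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Median location asks for a point that minimizes the total distance to a
multiset of sites. The simplest certificate of optimality is a pairing: if the
sites split into pairs, and one point lies on a shortest path between the
members of every pair, then that point is a median. \citet{GerstelZaks1994}
proved that every even multiset in a tree has such a certificate. A space in
which this always happens has the \emph{pairing property}. In such a space, a
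maximum-weight perfect matching of the sites is as long as a minimum star. The
\emph{double-pairing property} requires a certificate only when every site
occurs an even number of times.

These properties also matter in consensus theory, where pairing forces three
basic axioms to single out the median rule \citep{McMorrisEtAl2016}.
\citet{BeneteauEtAl2022} showed that graphs with either property form a proper
subclass of the bipartite Helly graphs, and that deciding double pairing is in
co-NP. They left open whether it can be decided in polynomial time, or even in
nondeterministic polynomial time.

Six vertices suffice to see why the Helly property is not enough. The graph
$K_{3,3}$ is bipartite Helly. Each vertex has total distance $7$ to the six
vertices, whereas no perfect matching of them is longer than $5$
(Example~\ref{ex:k33}). We ask which other obstructions exist, and whether
larger multisets keep producing new ones.

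Our approach has a parallel in predict-then-optimize learning. \citet{XuEtAl2026}
compare each cost vector with its reflection about the mean. The excess risk of
the SPO+ surrogate then splits into an expected nonnegative crossing gap and a
linear term. If a balance condition cancels the linear term, the minimizers are
the reports at which the gap vanishes. If balance fails, the center can cease to
be optimal. A metric space has no given reflection, but a pairing supplies one.
The corresponding gap is
\begin{equation}
  g_u(a,b):=d(a,u)+d(u,b)-d(a,b)\geq0,
  \label{eq:gap}
\end{equation}
which is positive when $u$ has left all shortest paths from $a$ to $b$. We
determine the graphs in which \emph{every} failure of balance makes the center
suboptimal. In these graphs, each median is a center of reflection.

We make four contributions.
\begin{itemize}
  \item \textbf{Exact forbidden-subgraph characterizations.}
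  Theorem~\ref{thm:double} shows that double pairing holds exactly in modular
  graphs without an induced cube $Q_3$ or $K_{3,3}$.
  Theorem~\ref{thm:pairing} shows that pairing has one further obstruction.
  Multisets of size six decide both properties, even in infinite graphs.
  \item \textbf{Polynomial-time recognition.}
  Theorem~\ref{thm:finite-metrics} extends both characterizations to finite
  metric spaces. Theorem~\ref{thm:recognition} gives polynomial algorithms for
  both properties and so answers the question of \citet{BeneteauEtAl2022}.
  \item \textbf{A sharp dichotomy for max-margin learning.}
  For a metric task loss, either the structured support vector machine (SVM)
  has no Fisher consistent decoder, or it has one whose regret is at most twice
  the surrogate excess risk. Double pairing decides which case occurs
  (Theorem~\ref{thm:margin}).
  \item \textbf{Pairing in normed spaces.}
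  The equality of maximum matchings and minimum stars, known for the
  rectilinear plane, holds in $\ell_\infty^3$ and in no other normed space of
  finite dimension at least three (Theorem~\ref{thm:normed}).
\end{itemize}

The main text states the results and the ideas behind them. The appendices
contain the complete proofs.

\section{Related work}
\label{sec:related-work}

\paragraph{Pairings in graphs.}
The pairing property holds for trees \citep{GerstelZaks1994}, cube-free median
graphs \citep{McMorrisMulderRoberts1998}, and $K_{2,n}$
\citep{McMorrisEtAl2016}. The last paper also observes that it fails for the
cube. \citet{ChakrabortyVaxes2024} prove an approximate version for hyperbolic
graphs. The closest work is \citet{BeneteauEtAl2022}. Besides the results quoted
above, they reduce both properties to conditions on matchings and stable sets in
auxiliary graphs built from balls of radius two. Those conditions still range
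over all multisets. We use a version of their auxiliary graph and replace the
conditions by a finite list of forbidden subgraphs. Our Helly-type lemmas come
from the theory of \citet{BandeltDahlmannSchutte1987}.

\paragraph{Reflection and surrogate consistency.}
The consistency of SPO+ under central symmetry is due to
\citet{ElmachtoubGrigas2022}, and its centered excess-risk identity appears in
\citet{LiuGrigas2021}. \citet{XuEtAl2026} determine the equality case and
replace symmetry by balance. For the structured SVM, \citet{NowakVilaEtAl2022}
express the Bayes risk as a maximum over self-couplings. They prove that
modularity is necessary for consistency, show that the surrogate embeds tree
metrics, and ask whether modularity is sufficient. \citet{FeiLuo2026} answer
negatively for the argmax decoder, which among trees is consistent only on
paths. They ask for a classification beyond trees and for explicit decoders. We
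give both when the decoder may be chosen freely. Consistent polyhedral
surrogates have linear regret bounds with problem-dependent constants
\citep{FrongilloWaggoner2021}; our constant is universal.

\paragraph{Stars and matchings in normed spaces.}
\citet{TamirMitchell1998} and, independently, \citet{FeketeMeijer2000}
established the pairing property of the rectilinear plane, which is isometric to
$\ell_\infty^2$. A recent preprint on planar red--blue matchings also verifies
Hall's condition by perturbing a minimizer \citep{Homothets}. Our converse for
normed spaces uses a theorem of \citet{Nachbin1950}.

\section{Problem Setup and Pairing Notions}
\label{sec:setup}

Let $(X,d)$ be a metric space. Graphs are simple and connected, may be infinite,
and carry the shortest-path metric. We write $x\sim y$ for adjacency. A subgraph
is \emph{isometric} if its own distances agree with the ambient ones.

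The \emph{interval} between $a$ and $b$ is $I(a,b):=\{u:g_u(a,b)=0\}$. We call
$a$ and $b$ \emph{opposite at $u$} if $u\in I(a,b)$. The auxiliary
\emph{opposition graph} $B_u$ has vertex set $X$ and joins the pairs that are
opposite at $u$. In $B_u$, the point $u$ is joined to every point and carries the
only loop. We write $B_u[A]$ for the subgraph induced by $A$, which need not be
connected.

A \emph{weight} is a nonzero, finitely supported function $q:X\to[0,\infty)$.
Put $q(A):=\sum_{x\in A}q(x)$ and
\[
  F_q(u):=\sum_x q(x)\,d(u,x).
\]
The minimizers of $F_q$ are the \emph{medians} of $q$, and they form the set
$\Med(q)$. A \emph{profile} is an integer weight $\pi$, which we also write as a
list with repetitions. Its \emph{size} is $\pi(X)$, and it is \emph{even} if its
size is even.

Let $e_a$ be the indicator of $a$. A \emph{fractional pairing} of $q$ is a
representation
\[
  q=\sum_{ab}\lambda_{ab}(e_a+e_b),\qquad \lambda_{ab}\geq0,
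\]
over unordered pairs, with $a=b$ allowed. It is a \emph{pairing} if $\lambda$ is
integral. Its \emph{pairs} are those with $\lambda_{ab}>0$, and its
\emph{length} is $\len(\lambda):=\sum_{ab}\lambda_{ab}d(a,b)$. It is
\emph{centered at $u$} if all its pairs are opposite at $u$, and \emph{perfect}
if it is centered at some point.

\begin{proposition}[Centered excess identity]
\label{prop:identity}
If a fractional pairing $\lambda$ of $q$ is centered at $u$, then
$F_q(u)=\len(\lambda)$ and
\[
  F_q(v)-F_q(u)=\sum_{ab}\lambda_{ab}\,g_v(a,b)
  \qquad\text{for every }v\in X.
\]
Hence $\min F_q=\len(\lambda)$, and $\Med(q)$ is the intersection of the
intervals of the pairs of $\lambda$.
\end{proposition}

\begin{proof}
Multiplying $d(a,v)+d(v,b)=d(a,b)+g_v(a,b)$ by $\lambda_{ab}$ and summing gives
$F_q(v)=\len(\lambda)+\sum\lambda_{ab}g_v(a,b)$. The terms of the last sum are
nonnegative and vanish at $v=u$.
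\end{proof}

We use three notions, listed from weakest to strongest (see
Lemma~\ref{lem:modular}).
\begin{enumerate}
  \item \textbf{Modularity}: every triple $a,b,c$ has a \emph{branch point},
  that is, a point of $I(a,b)\cap I(b,c)\cap I(a,c)$.
  \item \textbf{Double-pairing property}: $2\pi$ has a perfect pairing for every
  profile $\pi$.
  \item \textbf{Pairing property}: every even profile has a perfect pairing.
\end{enumerate}

A branch point $m$ of $a,b,c$ satisfies
\begin{equation}
  d(a,m)=\tfrac12\,g_a(b,c).
  \label{eq:branch}
\end{equation}
Thus three vertices of a modular graph that are pairwise at distance two have a
common neighbor. Modular graphs are bipartite: for an edge $xy$ and any vertex
$p$, a branch point of $p,x,y$ equals $x$ or $y$, so $d(p,x)\neq d(p,y)$. In a
bipartite graph every $K_{3,3}$ subgraph is induced. Moreover, vertices
$a_1,\dots,a_4,b_1,\dots,b_4$ of a bipartite graph that satisfy
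\begin{equation}
  a_i\sim b_j\quad\Longleftrightarrow\quad i\neq j
  \label{eq:cube}
\end{equation}
are distinct and induce the three-dimensional cube $Q_3$. Every induced cube has
such a labeling.

\begin{remark}[Terminology]
The pairing property is the intersecting-intervals property of
\citet{McMorrisEtAl2016}. A \emph{half-ball} of a bipartite graph is the
intersection of a ball with a color class. The graph is \emph{bipartite Helly}
if every finite family of pairwise intersecting half-balls has a common vertex.
Such graphs are modular \citep[Section~2.2]{BeneteauEtAl2022}.
\end{remark}

\section{The Helly Property Does Not Ensure Pairing}
\label{sec:examples}

\begin{example}[Two triples without a perfect pairing]
\label{ex:k33}
Six points $a_1,a_2,a_3,b_1,b_2,b_3$ form a \emph{$K_{3,3}$ at scale $t>0$} if
distances within each triple are $2t$ and distances between the triples are $t$.
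Let $\pi$ list these points. For any $u$, three triangle inequalities give
$\sum_id(u,a_i)\geq3t$, and likewise for the $b_j$. Hence $F_\pi\geq6t$. Every
pairing of $\pi$ contains a mixed pair, so its length is at most $5t$ and it is
not perfect.

For a $K_{3,3}$ subgraph of a bipartite graph, doubling does not help. Here
$t=1$, and the distances from $u$ to one of the triples are all even, so their
sum is at least $4$. Thus $F_{2\pi}\geq14$, while a pairing of $2\pi$ has length
at most $12$.
\end{example}

\begin{example}[A second obstruction]
\label{ex:gamma}
Let $\Gamma$ have the $16$ vertices $o$, $a_i$, $b_j$, and $z_{ij}$ for
$i,j\in\{1,2,3\}$, and the edges
\[
  z_{ij}\sim o,\qquad z_{ij}\sim a_i,\qquad z_{ij}\sim b_j .
\]
It arises from $K_{3,3}$ by subdividing every edge and joining a new vertex to
all subdivision vertices. The $a_i$ and $b_j$ form a $K_{3,3}$ at scale $2$.
Hence no graph with an isometric copy of $\Gamma$ has the pairing property.
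Nevertheless, $\Gamma$ has the double-pairing property
(Appendix~\ref{app:examples}).
\end{example}

In the second example, the two triples induce two disjoint triangles in $B_o$.
\citet{BeneteauEtAl2022} build a bipartite Helly graph without the pairing
property from the same pattern. We will show that, among bipartite Helly graphs,
these two examples account for every failure.

\section{Reflection Balance and Exact Double Pairing}
\label{sec:double}

Fix a weight $q$ and a point $u$, and put $V:=\supp q\cup\{u\}$. For
$S\subseteq V$, let $N(S)$ be the set of points of $V$ that are opposite at $u$
to some point of $S$.

\begin{definition}[Balance and admissibility]
The weight $q$ is \emph{balanced at $u$} if $q(S)\leq q(N(S))$ for every
$S\subseteq V$. A graph is \emph{admissible} if it is modular and has no induced
$Q_3$ or $K_{3,3}$.
\end{definition}

\begin{lemma}[Reflection or imbalance]
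\label{lem:balance}
The following hold in every metric space.
\begin{enumerate}
  \item[(a)] The weight $q$ is balanced at $u$ if and only if it has a
  fractional pairing centered at $u$. If $q$ is a profile, this holds if and
  only if $2q$ has a pairing centered at $u$.
  \item[(b)] If $q$ is not balanced at $u$, there is a partition
  $V=T\sqcup N(T)\sqcup R$ such that $q(T)>q(N(T))$, and either $R$ is empty or
  $B_u[R]$ is not bipartite.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:balance}.
\end{proof}

\begin{theorem}[Double pairing if and only if admissibility]
\label{thm:double}
For a graph $G$, the following are equivalent.
\begin{enumerate}
  \item[(i)] $G$ has the double-pairing property.
  \item[(ii)] $2\pi$ has a perfect pairing for every profile $\pi$ of size six.
  \item[(iii)] $G$ is modular and has no induced $Q_3$ or $K_{3,3}$.
\end{enumerate}
Under these conditions, every weight is balanced at each of its medians.
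\end{theorem}

\begin{proof}[Proof idea]
Profiles of size six force modularity, exclude $K_{3,3}$, and extend any induced
cube by two vertices that create a $K_{3,3}$. Conversely, suppose a weight is
unbalanced at $u$, and take the partition in Lemma~\ref{lem:balance}. If $R$ is
empty, one step from $u$ approaches all of $T$. Otherwise
Theorem~\ref{thm:rigidity} gives a move of length two that approaches all of $T$
by two and recedes from no point of $R$. In both cases $F_q$ decreases, so $u$
is not a median. Appendix~\ref{app:characterizations} has the details.
\end{proof}

\begin{corollary}[Bipartite Helly graphs]
\label{cor:helly}
A bipartite Helly graph has the double-pairing property if and only if it
contains no $K_{3,3}$.
\end{corollary}

\begin{remark}[Known and new ingredients]
Proposition~\ref{prop:identity} is the weak duality of \citet{GerstelZaks1994},
written as an excess-risk identity. Lemma~\ref{lem:balance} is elementary
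matching theory, close to the stable-set conditions of
\citet{BeneteauEtAl2022}. \citet{XuEtAl2026} use a similar scheme of
reflection, balance, and gap; none of their theorems is needed as a lemma. The
main new step is Theorem~\ref{thm:rigidity}, which underlies both
characterizations.
\end{remark}

\section{Geometry of First Steps}
\label{sec:geometry}

In a graph, the \emph{first steps} from $u$ toward $a$ form the set
\[
  D_u(a):=\{z:z\sim u,\ d(z,a)=d(u,a)-1\}.
\]
This set is nonempty exactly when $a\neq u$.

\begin{lemma}[Helly properties of first steps]
\label{lem:steps}
Let $u$ be a vertex of a modular graph without an induced $Q_3$.
\begin{enumerate}
  \item[(a)] Vertices $a,b$ are opposite at $u$ if and only if
  $D_u(a)\cap D_u(b)=\emptyset$.
  \item[(b)] If $d(u,a)\geq2$, every finite nonempty $Z\subseteq D_u(a)$ has a
  common neighbor $w$ with $d(w,a)=d(u,a)-2$.
  \item[(c)] If $A$ is a finite nonempty set of vertices other than $u$, no two
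  of which are opposite at $u$, then $\bigcap_{a\in A}D_u(a)\neq\emptyset$.
\end{enumerate}
\end{lemma}

These are properties of bipartite Helly graphs
\citep{BandeltDahlmannSchutte1987}. Appendix~\ref{app:geometry} derives them
directly from our hypotheses. Excluding $K_{3,3}$ gives a much stronger
conclusion.

\begin{theorem}[An odd cycle forces a common second step]
\label{thm:rigidity}
Let $u$ be a vertex of an admissible graph, and let $T\neq\emptyset$ and $R$ be
finite vertex sets. Suppose that no vertex of $T$ is opposite at $u$ to a vertex
of $T\cup R$, and that $B_u[R]$ is not bipartite. Then there is a vertex $w$
with $d(u,w)=2$ such that
\begin{align*}
  d(w,a)&=d(u,a)-2\quad\text{and}\quad D_u(a)=D_u(w)&&\text{for all }a\in T,\\
  d(w,r)&\leq d(u,r)&&\text{for all }r\in R.
\end{align*}
\end{theorem}

\begin{proof}[Proof idea]
Each $r\in R$ shares a first step $z_r$ with all of $T$. The map $r\mapsto z_r$
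properly colors $B_u[R]$, so it takes at least three values. For each $a\in T$,
these first steps meet again at a vertex two steps closer to $a$. Two different
meeting vertices would form a $K_{3,3}$ with $u$ and three of the $z_r$. See
Appendix~\ref{app:geometry}.
\end{proof}

\section{Odd Cycles and Exact Pairing}
\label{sec:pairing}

Passing from $2\pi$ to $\pi$ is a parity problem. The next lemma is a form of
the odd-cycle argument of \citet{FulkersonHoffmanMcAndrew1965}; it is proved in
Appendix~\ref{app:balance}.

\begin{lemma}[Parity obstruction]
\label{lem:parity}
Let $\pi$ be an even profile in a metric space, and suppose $2\pi$ has a pairing
centered at $u$ but $\pi$ does not. Then there are sets
$C,C'\subseteq\supp\pi\setminus\{u\}$ such that neither $B_u[C]$ nor $B_u[C']$
is bipartite, and no point of $C$ is opposite at $u$ to a point of $C'$.
\end{lemma}

The two odd cycles may be long, and their points may be far from $u$. In an
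admissible graph, both can be replaced by triangles at distance two from $u$.

\begin{theorem}[Pairing is a six-point condition]
\label{thm:pairing}
For a graph $G$, the following are equivalent.
\begin{enumerate}
  \item[(i)] $G$ has the pairing property.
  \item[(ii)] Every profile of size six has a perfect pairing.
  \item[(iii)] $G$ is modular, has no induced $Q_3$ or $K_{3,3}$, and has no
  isometric copy of $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
Theorem~\ref{thm:rigidity} with $R=C'$ shows that the sets $D_u(a)$, $a\in C$,
are pairwise equal or disjoint. At least three of them are distinct because
$B_u[C]$ is not bipartite. The same holds for $C'$. The two triples of sets
intersect in a $3\times3$ grid, which yields $\Gamma$. See
Appendix~\ref{app:characterizations}.
\end{proof}

Both $K_{3,3}$ and $\Gamma$ contain $K_{2,3}$, which median graphs do not, so
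the theorem includes the known result for cube-free median graphs. Both are also
nonplanar, so a planar graph has the pairing property exactly when it is modular
and has no induced cube. The number six is optimal in
Theorems~\ref{thm:double} and~\ref{thm:pairing}: any five vertices of $K_{3,3}$
induce an isometric $K_{2,3}$, which has the pairing property.

\section{Finite Metrics and Polynomial-Time Recognition}
\label{sec:recognition}

For a finite metric space $X$, let $G_X$ be the unweighted graph that joins
distinct points $x,y$ when $I(x,y)=\{x,y\}$.

\begin{theorem}[Reduction to the underlying graph]
\label{thm:finite-metrics}
A finite metric space $X$ has the double-pairing property if and only if $X$ is
modular and $G_X$ is admissible. In that case, every weight on $X$ has a perfect
fractional pairing. The space has the pairing property if and only if, in
addition, $G_X$ has no isometric copy of $\Gamma$.
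\end{theorem}

\begin{theorem}[Polynomial-time recognition]
\label{thm:recognition}
Given a graph on $n$ vertices, or the distance matrix of a metric space on $n$
points, one can decide the double-pairing property in $O(n^4)$ time and the
pairing property in $O(n^5)$ time. Additions and comparisons of distances count
as single steps.
\end{theorem}

\begin{proof}[Proof idea]
Both properties depend only on intervals, and a finite modular space has the
same intervals as its underlying graph \citep{Bandelt1985}. A table of the
common neighbors of triples detects $K_{3,3}$ and $Q_3$. By
Theorem~\ref{thm:rigidity}, detecting $\Gamma$ reduces to counting the vertices
at distance two from four given ones. Appendix~\ref{app:recognition} proves both
theorems.
\end{proof}

\section{Quantitative Consequences for Max-Margin Learning}
\label{sec:quantitative}

A positive weight on a finite tree has at most two medians. Double pairing
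always gives an absolute bound.

\begin{theorem}[At most four medians]
\label{thm:four}
Let $X$ be a finite metric space with the double-pairing property. If $q(x)>0$
for every $x\in X$, then $|\Med(q)|\leq4$.
\end{theorem}

Now regard a finite metric space $X$ as a set of labels with task loss $d$. For
scores $v\in\R^X$ and a probability distribution $q$ on $X$, the structured SVM
loss and its risk are
\[
  \lossM(v,y):=\max_{x\in X}\{d(x,y)+v_x\}-v_y,
  \qquad
  \Risk_q(v):=\sum_yq(y)\,\lossM(v,y).
\]
A \emph{decoder} is a map $\psi:\R^X\to X$. It is \emph{Fisher consistent} if
$\psi(v)\in\Med(q)$ for every $q$ and every minimizer $v$ of $\Risk_q$.

\begin{theorem}[Consistency yields a universal regret bound]
\label{thm:margin}
For a finite metric space $X$, the following are equivalent.
\begin{enumerate}
  \item[(i)] Some decoder is Fisher consistent.
  \item[(ii)] $X$ is modular and $G_X$ is admissible.
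  \item[(iii)] Some decoder $\psi$ satisfies, for all $q$ and $v$,
  \begin{equation}
    F_q(\psi(v))-\min F_q\leq2\bigl(\Risk_q(v)-\min\Risk_q\bigr).
    \label{eq:regret}
  \end{equation}
\end{enumerate}
The decoder in (iii) can be evaluated by one linear program in $|X|$ variables.
The graph $K_{3,3}$ minus an edge satisfies (ii), and on it no decoder satisfies
\eqref{eq:regret} with a constant smaller than $2$.
\end{theorem}

\begin{proof}[Mechanism]
A consistent decoder must send an optimal score vector into the interval of
every pair in an optimal dual solution, so that solution is a perfect fractional
pairing. Conversely, double pairing makes $\lossM(v,\cdot)/2$ dominate a mixture
of distance functions. By Theorem~\ref{thm:four}, four of them suffice, and the
decoder returns the label with the largest coefficient.
Appendix~\ref{app:quantitative} proves both theorems.
\end{proof}

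\paragraph{Beyond discrete spaces.}
Lemmas~\ref{lem:balance} and~\ref{lem:parity} hold in every metric space.
Appendix~\ref{app:normed} applies them to norms.

\begin{theorem}[Pairing in normed spaces]
\label{thm:normed}
A real normed space of finite dimension $k\geq1$ has the double-pairing property
if and only if it is isometric to $\ell_\infty^k$. It has the pairing property
if and only if, in addition, $k\leq3$.
\end{theorem}

\section{Discussion, limitations, and conclusion}
\label{sec:discussion}

In a modular graph, a median can fail to be a center of reflection for two
reasons. Imbalance requires an induced $Q_3$ or $K_{3,3}$. In their absence, a
parity obstruction requires an isometric $\Gamma$. This settles the
characterization and recognition of both pairing properties for finite metric
spaces. We do not claim that the running times are optimal, and we do not
classify arbitrary infinite metric spaces. The regret bound concerns population
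risks and a constructed decoder. That decoder is not the argmax rule, and its
cost is polynomial in the number of labels, which can be large in structured
prediction.

\section*{Reproducibility Statement}
No proof relies on computation. The outside results used without proof are the
supply--demand theorem, Euler's theorem on closed tours, linear and convex
duality, the modularity of bipartite Helly graphs, and Nachbin's theorem as
stated in Appendix~\ref{app:normed}.

\appendix

\section{Proofs for Balance and Parity}
\label{app:balance}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
(a) Consider nonnegative $V\times V$ matrices $Q$ that are supported on pairs
opposite at $u$ and whose row and column sums are both given by $q$. By the
supply--demand theorem, such a matrix exists exactly when $q$ is balanced at
$u$, and it can be chosen integral if $q$ is integral. Given $Q$, the identity
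\[
  2q=\sum_{(a,b)\in V\times V}Q_{ab}(e_a+e_b)
\]
gives a fractional pairing of $2q$ centered at $u$, which is integral if $Q$ is.
Halving a centered fractional pairing of $2q$ gives one of $q$. Finally, a
centered fractional pairing $\lambda$ of $q$ gives such a matrix through
$Q_{ab}=Q_{ba}=\lambda_{ab}$ for $a\neq b$ and $Q_{aa}=2\lambda_{aa}$.

(b) Suppose $q(S)>q(N(S))$, and put $T_0:=S\setminus N(S)$. No point of $T_0$ is
opposite to a point of $S$, so $N(T_0)\subseteq N(S)\setminus S$. Therefore
$T_0\cap N(T_0)=\emptyset$ and
\[
  q(T_0)-q(N(T_0))\geq q(S\setminus N(S))-q(N(S)\setminus S)=q(S)-q(N(S))>0.
\]
Choose an inclusion-maximal $T\subseteq V$ with $T\cap N(T)=\emptyset$ and
$q(T)>q(N(T))$, and put $R:=V\setminus(T\cup N(T))$. Since $T\neq\emptyset$, we
have $u\in N(T)$. Thus every point of $R$ has positive weight.

Suppose $R\neq\emptyset$ and $B_u[R]$ is bipartite. Label its classes $A,A'$ so
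that $q(A)\geq q(A')$; then $A\neq\emptyset$. The set $N(T\cup A)$ is contained
in $N(T)\cup A'$, which is disjoint from $T\cup A$ and has smaller weight. This
contradicts the maximality of $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Identify a closed walk $x_1,\dots,x_k,x_1$ in $B_u$ with the profile
$e_{x_1}+\dots+e_{x_k}$. An opposite pair is a closed walk of length two. A
closed walk of even length is a sum of opposite pairs. A closed walk of odd
length is a sum of opposite pairs and one leftover vertex, and any of its
vertices can be the leftover one.

The centered pairing of $2\pi$ is a multigraph with edges in $B_u$, in which $x$
has degree $2\pi(x)$ when loops count twice. Taking an Euler tour of each
component writes $\pi$ as a sum of closed walks. Among all ways of writing $\pi$
as a sum of closed walks in $B_u$, choose one with the fewest odd walks. Their
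number is even because $\pi$ is even, and it is nonzero because $\pi$ has no
pairing centered at $u$.

Let $C,C'$ be the vertex sets of two of the odd walks. If some $a\in C$ were
opposite to some $b\in C'$, we could take $a$ and $b$ as the leftover vertices
and replace both walks by opposite pairs, contradicting minimality. So there is
no such pair. In particular $u\notin C\cup C'$, since $u$ is opposite to every
point. Each of $B_u[C]$ and $B_u[C']$ contains an odd closed walk and hence is
not bipartite.
\end{proof}

\section{Proofs for the Geometry of First Steps}
\label{app:geometry}

\begin{lemma}[Common neighbors]
\label{lem:common}
In a modular graph without an induced $Q_3$, let $Z$ be a finite nonempty vertex
set.
\begin{enumerate}
  \item[(a)] Let $W$ be any vertex set. If every nonempty subset of $Z$ with at
  most three elements has a common neighbor in $W$, then so does $Z$.
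  \item[(b)] If $|Z|\geq2$ and every two vertices of $Z$ have a common neighbor,
  then $Z$ has a common neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise take a minimal nonempty $Z'\subseteq Z$ without a common neighbor
in $W$. It contains four distinct vertices $z_1,\dots,z_4$. By minimality, some
$w_i\in W$ is adjacent to all of $Z'\setminus\{z_i\}$, and then
$w_i\not\sim z_i$. The $z_i$ and $w_j$ satisfy \eqref{eq:cube} and induce a
cube.

(b) Since the graph is bipartite, distinct vertices of $Z$ are at distance two.
By \eqref{eq:branch}, any three of them have a common neighbor. Apply (a) with
$W$ equal to the whole vertex set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
(a) A vertex of $D_u(a)\cap D_u(b)$ shows that $d(a,b)\leq d(u,a)+d(u,b)-2$.
Conversely, if $u\notin I(a,b)$, then a branch point $m$ of $u,a,b$ differs from
$u$, and $\emptyset\neq D_u(m)\subseteq D_u(a)\cap D_u(b)$.

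(b) Fix $a$ and argue by induction on $k=d(u,a)$, simultaneously for all $u$. If
$k=2$, take $w=a$. Let $k\geq3$ and $W:=\{w:d(w,a)=k-2\}$. By
Lemma~\ref{lem:common}(a), we may assume $|Z|\leq3$. The case $|Z|=1$ is clear.
If $Z=\{z,z'\}$ has two elements, then $d(z,z')=2$. By \eqref{eq:branch}, a
branch point of $z,z',a$ is adjacent to $z$ and $z'$, and it lies in $W$.

Suppose that $Z=\{z_1,z_2,z_3\}$ has no common neighbor in $W$. Choose
$w_i\in W$ adjacent to the two vertices $z_j$ with $j\neq i$; then
$w_i\not\sim z_i$. The vertices $w_1,w_2,w_3$ are distinct and pairwise at
distance two. They therefore have a common neighbor $m$, and
$d(m,a)\in\{k-3,k-1\}$. If $d(m,a)=k-1$, then $w_1,w_2,w_3\in D_m(a)$, and the
induction hypothesis gives another common neighbor at distance $k-3$ from $a$.
We may thus assume $d(m,a)=k-3$, which implies $m\not\sim u$. With $z_4:=m$ and
$w_4:=u$, the $z_i$ and $w_j$ satisfy \eqref{eq:cube}, a contradiction.

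(c) If some $a\in A$ is adjacent to $u$, then $D_u(a)=\{a\}$, and (a) puts $a$
in $D_u(b)$ for every $b\in A$. Otherwise, use (a) to choose
$z_{ab}=z_{ba}\in D_u(a)\cap D_u(b)$ for all $a,b\in A$, including $a=b$. By
(b), the set $\{z_{ab}:b\in A\}$ has a common neighbor $w_a$ with
$d(w_a,a)=d(u,a)-2$. Now $u$ and $w_a$ share the neighbor $z_{aa}$, while $w_a$
and $w_b$ share $z_{ab}$. By Lemma~\ref{lem:common}(b), some vertex $z$ is
adjacent to $u$ and to every $w_a$. Then $z\in D_u(a)$ for every $a\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Since $u$ is opposite to every vertex and $T\neq\emptyset$, we have
$u\notin T\cup R$. For each $r\in R$, Lemma~\ref{lem:steps}(c) applied to
$T\cup\{r\}$ gives
\[
  z_r\in D_u(r)\cap\bigcap_{a\in T}D_u(a).
\]
If $r,r'\in R$ are opposite at $u$, then $z_r\neq z_{r'}$ by
Lemma~\ref{lem:steps}(a). Thus $r\mapsto z_r$ is a proper coloring of $B_u[R]$,
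and $Z:=\{z_r:r\in R\}$ has at least three elements. Because the graph contains
no $K_{3,3}$, the set $Z$ has at most one common neighbor other than $u$.

Let $a\in T$. As $Z\subseteq D_u(a)$ and $|Z|>1$, we have $d(u,a)\geq2$. For any
$z\in D_u(a)$, Lemma~\ref{lem:steps}(b) gives a common neighbor of $Z\cup\{z\}$
at distance $d(u,a)-2$ from $a$. This vertex differs from $u$, so it is the same
vertex $w$ for all choices of $a$ and $z$. Hence $d(u,w)=2$, and
$d(w,a)=d(u,a)-2$ and $D_u(a)\subseteq D_u(w)$ for every $a\in T$. The reverse
inclusion follows from $w\in I(u,a)$. Finally,
$d(w,r)\leq1+d(z_r,r)=d(u,r)$ for every $r\in R$.
\end{proof}

\section{Proofs of the Two Characterizations}
\label{app:characterizations}

\begin{lemma}[Six-point profiles force modularity]
\label{lem:modular}
A metric space is modular if $2\pi$ has a perfect pairing for every profile
$\pi$ of size six.
\end{lemma}

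\begin{proof}
A triple with a repeated point has that point as a branch point. For distinct
$a,b,c$, let $\pi=(a,a,b,b,c,c)$, and take a pairing of $2\pi$ centered at $u$.
Only $u$ can be paired with itself. If $u\notin\{a,b,c\}$, the multiplicities
force each of $ab$, $bc$, and $ac$ to occur twice, so $u$ is a branch point.
Otherwise, say $u=a$. The eight copies of $b$ and $c$ cannot all be paired with
the four copies of $a$. Hence $bc$ is a pair, $a\in I(b,c)$, and $a$ is a branch
point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Clearly (i) implies (ii). Assume (ii). By Lemma~\ref{lem:modular}, $G$ is
modular and hence bipartite. By Example~\ref{ex:k33}, it contains no $K_{3,3}$.

Let $\pi$ be a profile of size six with all multiplicities at most two, whose
support $Z$ consists of vertices pairwise at distance two. We claim that $Z$ has
a common neighbor. Take a pairing of $2\pi$ centered at $u$. Counted with
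multiplicity it has six pairs, and at most four contain $u$. Any pair that does
not contain $u$ consists of two distinct vertices of $Z$ with $u$ between them,
so both are adjacent to $u$. As such a pair exists, $u\notin Z$. Therefore no
pair contains $u$, and $u$ is adjacent to all of $Z$.

Suppose $G$ has an induced cube, labeled as in \eqref{eq:cube}. The claim for
$(a_1,a_1,a_2,a_2,a_3,a_4)$ gives a common neighbor $x$ of the $a_i$. Since
$b_j\not\sim a_j$, the vertex $x$ differs from every $b_j$, and so $d(x,b_j)=2$.
The claim for $(b_1,b_2,b_3,b_4,x,x)$ gives a common neighbor $y$ of $x$ and the
$b_j$. Likewise, $y$ differs from every $a_i$. Then
\begin{equation}
  \{a_1,a_2,y\}\quad\text{and}\quad\{b_3,b_4,x\}
  \label{eq:k33-from-cube}
\end{equation}
are the sides of a $K_{3,3}$. This contradiction proves (iii).

Assume (iii). Let $q$ be a weight and $u\in\Med(q)$. Suppose $q$ is not balanced
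at $u$, and take $T$ and $R$ from Lemma~\ref{lem:balance}(b). Then
$T\neq\emptyset$, $u\notin T$, and no vertex of $T$ is opposite at $u$ to a
vertex of $T\cup R$. If $R=\emptyset$, Lemma~\ref{lem:steps}(c) gives
$z\in\bigcap_{a\in T}D_u(a)$, and
\[
  F_q(z)-F_q(u)\leq-q(T)+q(N(T))<0.
\]
Otherwise $B_u[R]$ is not bipartite, and the vertex $w$ of
Theorem~\ref{thm:rigidity} satisfies
\[
  F_q(w)-F_q(u)\leq-2q(T)+2q(N(T))<0.
\]
Both cases contradict $u\in\Med(q)$, which proves the last assertion of the
theorem. For a profile $\pi$, the function $F_\pi$ takes nonnegative integer
values, so a median exists. Lemma~\ref{lem:balance}(a) now gives (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:helly}]
A bipartite Helly graph is modular. By Theorem~\ref{thm:double}, it suffices to
show that an induced cube in such a graph forces a $K_{3,3}$. Label the cube as
in \eqref{eq:cube}. The set of neighbors of a vertex is a half-ball. The Helly
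property therefore gives a common neighbor $x$ of the $a_i$, and then a common
neighbor $y$ of $x$ and the $b_j$. As before, \eqref{eq:k33-from-cube} is a
$K_{3,3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairing}]
Clearly (i) implies (ii). If $\pi$ has a perfect pairing, so does $2\pi$. Hence
(ii) implies admissibility by Theorem~\ref{thm:double}, and it excludes an
isometric $\Gamma$ by Examples~\ref{ex:k33} and~\ref{ex:gamma}.

For the remaining implication, let $G$ be admissible, and suppose an even
profile $\pi$ has no perfect pairing. We construct an isometric $\Gamma$. By
Theorem~\ref{thm:double}, $2\pi$ has a pairing centered at some $u$. Take $C$
and $C'$ from Lemma~\ref{lem:parity}, and write $D=D_u$.

Let $a,a'\in C$, possibly equal. If they are opposite at $u$, then $D(a)$ and
$D(a')$ are disjoint and nonempty. If they are not, Theorem~\ref{thm:rigidity}
with $T=\{a,a'\}$ and $R=C'$ gives $D(a)=D(a')=D(w)$ for some $w$ with
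$d(u,w)=2$. Thus $a\mapsto D(a)$ is a proper coloring of $B_u[C]$, so it takes
at least three values. Distinct values are disjoint, and each value has the form
$D(w)$ with $d(u,w)=2$.

We obtain vertices $a_1,a_2,a_3$ at distance two from $u$ such that the sets
$D(a_i)$ are pairwise disjoint and each equals $D(a)$ for some $a\in C$.
Exchanging $C$ and $C'$ gives $b_1,b_2,b_3$ with the analogous properties. No
vertex of $C$ is opposite to a vertex of $C'$, so by Lemma~\ref{lem:steps}(a) we
can choose
\[
  z_{ij}\in D(a_i)\cap D(b_j),\qquad i,j\in\{1,2,3\}.
\]
By disjointness, these nine vertices are distinct. Each $z_{ij}$ is adjacent to
$u$, $a_i$, and $b_j$. Also $a_i\neq b_j$, because for $i'\neq i$ the set
$D(a_{i'})$ meets $D(b_j)$ but not $D(a_i)$. Hence we have a subgraph isomorphic
to $\Gamma$, with $o=u$.

It remains to check distances. Since $G$ is bipartite, pairs at distance one or
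two in $\Gamma$ keep that distance in $G$. Let $i\neq i'$ and $j\neq j'$. The
pairs at distance four in $\Gamma$ have the form $a_ia_{i'}$ or $b_jb_{j'}$.
They are opposite at $u$ by Lemma~\ref{lem:steps}(a), so they are at distance
four in $G$. The pairs at distance three have the form $a_iz_{i'j}$ or
$b_jz_{ij'}$. Here $d(a_i,z_{i'j})\geq d(a_i,a_{i'})-1=3$, and symmetrically for
$b_j$. The subgraph is therefore isometric.
\end{proof}

\section{Counterexample Details}
\label{app:examples}

In a bipartite graph, a triple that contains an edge or a repeated vertex always
has a branch point. To verify modularity, it suffices to consider independent
triples.

\paragraph{The graph $\Gamma$ is admissible.}
The only nonadjacent pairs of distinct vertices that are not opposite at $o$ are
the pairs $a_ib_j$. An independent triple without such a pair has branch point
$o$. Up to symmetry, every other independent triple is $\{a_1,b_1,x\}$ with
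$x\in\{o,z_{22},a_2\}$. Its branch point is $z_{11}$ in the first two cases and
$b_1$ in the third. Hence $\Gamma$ is modular. Deleting $o$ leaves no $4$-cycle,
whereas $Q_3$ and $K_{3,3}$ keep a $4$-cycle after the deletion of any vertex.
Thus $\Gamma$ is admissible, and it has the double-pairing property by
Theorem~\ref{thm:double}.

\paragraph{The graph $K_{3,3}$ minus an edge is admissible.}
Let the sides be $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, and remove $a_3b_3$.
The only independent triples are the two sides, with branch points $b_1$ and
$a_1$, respectively. The graph has eight edges, so it contains neither $Q_3$ nor
$K_{3,3}$.

\section{Proofs for Finite Metrics and Recognition}
\label{app:recognition}

The following lemma is due to \citet{Bandelt1985}. We include a proof for
completeness.

\begin{lemma}[Intervals of a modular space]
\label{lem:intervals}
If $X$ is a finite modular metric space, then $G_X$ is connected and has the
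same intervals as $X$.
\end{lemma}

\begin{proof}
Throughout the proof, $d$ and $I$ refer to $X$. Call a path in $G_X$
\emph{tight} if the $d$-lengths of its edges sum to the $d$-distance between its
ends. By repeatedly inserting intermediate points, we see that $I(a,b)$ is the
union of the tight paths from $a$ to $b$. In particular, $G_X$ is connected. It
suffices to show that the tight paths are exactly the shortest paths of $G_X$.
For an edge $xy$ and any point $p$, a branch point of $p,x,y$ is $x$ or $y$, so
\begin{equation}
  |d(p,x)-d(p,y)|=d(x,y).
  \label{eq:edge}
\end{equation}

Fix $a$. We show by induction on $d(a,x)$ that all tight paths from $a$ to $x$
have the same number $\rho(x)$ of edges. This is clear for $x=a$. Otherwise it
suffices to prove $\rho(y)=\rho(y')$ whenever $y\neq y'$ are the penultimate
vertices of two such paths. Put $\alpha=d(x,y)$ and $\alpha'=d(x,y')$. A branch
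point of $x,y,y'$ lies in $\{x,y\}\cap\{x,y'\}=\{x\}$, so
$d(y,y')=\alpha+\alpha'$. Let $m$ be a branch point of $a,y,y'$. By
\eqref{eq:branch}, $d(m,y)=\alpha'$.

Take $p\in I(m,y)$ and put $s=d(p,y)$. Since $p\in I(a,y)$ and $y\in I(a,x)$, we
have $d(p,x)=s+\alpha$. Since $p\in I(y,y')$, we have
$d(p,y')=\alpha+\alpha'-s$. Applying \eqref{eq:edge} to the edge $xy'$ gives
$|2s-\alpha'|=\alpha'$, so $p\in\{y,m\}$. Thus $my$ is an edge, and by symmetry
so is $my'$. As $m\in I(a,y)\cap I(a,y')$, we get
$\rho(y)=\rho(m)+1=\rho(y')$, which completes the induction.

By \eqref{eq:edge}, one end of each edge lies between $a$ and the other end.
Therefore $\rho$ is larger by exactly one at the end farther from $a$. It
follows that $\rho$ is the graph distance from $a$, so tight paths are shortest.
Conversely, $\rho$ increases at each step of a shortest path from $a$. Then
$d(a,\cdot)$ increases by the $d$-length of each edge, and the path is tight.
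\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite-metrics}]
Either property implies that $X$ is modular, by Lemma~\ref{lem:modular}. For
modular $X$, Lemma~\ref{lem:intervals} shows that a fractional pairing is
centered at $u$ in $X$ exactly when it is centered at $u$ in $G_X$. The two
equivalences now follow from Theorems~\ref{thm:double} and~\ref{thm:pairing}.
Since $G_X$ is finite, every weight has a median in $G_X$. If $G_X$ is
admissible, Theorem~\ref{thm:double} and Lemma~\ref{lem:balance}(a) give a
fractional pairing centered there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recognition}]
If the input is a graph, compute its distances in $O(n^3)$ time. Test modularity
by trying every candidate branch point for every triple, in $O(n^4)$ time, and
reject if the test fails. Construct $G_X$ and its distance matrix in $O(n^3)$
time. By Lemma~\ref{lem:intervals}, $G_X$ is modular. From now on, distances
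refer to $G_X$.

List the common neighbors of every three distinct vertices in $O(n^4)$ time. A
$K_{3,3}$ exists exactly when some list has at least three entries. Otherwise
every list has at most two entries. By \eqref{eq:cube}, an induced cube exists
exactly when there are four vertices such that each three of them have a common
neighbor not adjacent to the fourth. The lists decide this in constant time per
quadruple. By Theorem~\ref{thm:finite-metrics}, double pairing is decided in
$O(n^4)$ time.

Suppose $G_X$ is admissible. For each $u,a_1,a_2,a_3$ with $d(u,a_i)=2$ and
$d(a_i,a_{i'})=4$ for $i\neq i'$, count the vertices at distance two from all
four. This takes $O(n^5)$ time. We claim that pairing fails exactly when some
count is at least three. If pairing fails, the isometric $\Gamma$ of
Theorem~\ref{thm:pairing} gives such a count.

Conversely, let $b_1,b_2,b_3$ be distinct vertices counted for $u,a_1,a_2,a_3$.
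The set $R=\{a_1,a_2,a_3\}$ is a triangle of $B_u$, and no $b_j$ is opposite at
$u$ to any $a_i$. If $b_j$ and $b_{j'}$ with $j\neq j'$ were not opposite at
$u$, Theorem~\ref{thm:rigidity} with $T=\{b_j,b_{j'}\}$ would give a vertex at
distance zero from both, which is impossible. So the $b_j$ are pairwise at
distance four. The $a_i$ and $b_j$ form a $K_{3,3}$ at scale $2$, and pairing
fails by Example~\ref{ex:k33}.
\end{proof}

\section{Quantitative Proofs and Sharpness}
\label{app:quantitative}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Take a perfect fractional pairing of $q$ from Theorem~\ref{thm:finite-metrics}.
By Proposition~\ref{prop:identity}, $M:=\Med(q)$ is contained in the interval of
each of its pairs. Since $q$ is positive, every $x$ belongs to some pair $xx^*$,
and
\begin{equation}
  M\subseteq I(x,x^*).
  \label{eq:partner}
\end{equation}
By Lemma~\ref{lem:intervals}, this also holds in the admissible graph $G_X$, in
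which we now work.

First, $M$ has diameter at most two. Let $u,u'\in M$ with $k:=d(u,u')\geq2$. By
Lemma~\ref{lem:steps}(b), $D_u(u')$ has a common neighbor $x$ with
$d(x,u')=k-2$. Then $d(u,x)=2$ and $D_u(u')\subseteq D_u(x)$. By
\eqref{eq:partner} and Lemma~\ref{lem:steps}(a), $D_u(x)$ is disjoint from
$D_u(x^*)$. Hence so is $D_u(u')$, and $d(u',x^*)=k+d(u,x^*)$. Evaluating
$d(x,x^*)$ through $u$ and through $u'$ gives
\[
  2+d(u,x^*)=(k-2)+k+d(u,x^*),
\]
so $k=2$.

If $|M|\geq5$, three vertices $u_1,u_2,u_3\in M$ lie in one color class and are
thus pairwise at distance two. Let $c$ be a common neighbor. By
\eqref{eq:partner}, all three lie in $D_c(c^*)$. In particular $d(c,c^*)\geq2$,
and Lemma~\ref{lem:steps}(b) gives a second common neighbor $c'\neq c$.

For $\{i,j,l\}=\{1,2,3\}$, the inclusion \eqref{eq:partner} gives
$d(u_j,u_i^*)=d(u_l,u_i^*)=d(u_i,u_i^*)-2$. Let $p_i$ be a branch point of
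$u_j,u_l,u_i^*$. By \eqref{eq:branch}, it is adjacent to $u_j$ and $u_l$.
Moreover, $d(p_i,u_i^*)=d(u_i,u_i^*)-3$, so $p_i\not\sim u_i$. Any two of
$c,c',p_1,p_2,p_3$ share a neighbor among $u_1,u_2,u_3$. By
Lemma~\ref{lem:common}(b), all five have a common neighbor $y$. Since
$p_i\not\sim u_i$, we have $y\notin\{u_1,u_2\}$ and $p_3\notin\{c,c'\}$. Then
$\{c,c',p_3\}$ and $\{u_1,u_2,y\}$ are the sides of a $K_{3,3}$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We use the polyhedron that defines the tight span of $X$ \citep{Dress1984},
\[
  P:=\{f\in\R^X:f(a)+f(b)\geq d(a,b)\text{ for all }a,b\in X\}.
\]
Its elements are nonnegative, and it contains every function $d(u,\cdot)$.
Adding $\lossM(v,a)\geq d(a,b)+v_b-v_a$ to the same inequality with $a$ and $b$
exchanged shows that $f_v:=\lossM(v,\cdot)/2$ lies in $P$. Conversely, for
$f\in P$,
\begin{equation}
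  \lossM(-f,y)=\max_x\{d(x,y)-f(x)\}+f(y)\leq2f(y).
  \label{eq:dominate}
\end{equation}
Thus $\min\Risk_q=2\min_{f\in P}\langle q,f\rangle$, and $-f$ minimizes
$\Risk_q$ whenever $f$ minimizes $\langle q,\cdot\rangle$ on $P$.

\emph{(i) implies (ii).} Let $\psi$ be Fisher consistent, let $\pi$ be a
profile, and let $f$ minimize $\langle\pi,\cdot\rangle$ on $P$. The feasible
solutions of the dual linear program are the fractional pairings of $\pi$. By
complementary slackness, an optimal one $\lambda$ has $f(a)+f(b)=d(a,b)$ for
each of its pairs $ab$. For such a pair, $-f$ therefore minimizes $\Risk_q$ with
$q=(e_a+e_b)/2$. Consistency gives $\psi(-f)\in\Med(q)=I(a,b)$. Hence $\lambda$
is centered at $\psi(-f)$. By Lemma~\ref{lem:balance}(a), $2\pi$ has a perfect
pairing, and Theorem~\ref{thm:finite-metrics} gives (ii).

\emph{(ii) implies (iii).} By Theorem~\ref{thm:finite-metrics}, every
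distribution $q$ has a perfect fractional pairing $\lambda$. For $f\in P$,
Proposition~\ref{prop:identity} gives
\begin{equation}
  \langle q,f\rangle=\sum_{ab}\lambda_{ab}\bigl(f(a)+f(b)\bigr)
  \geq\len(\lambda)=\min F_q.
  \label{eq:lower}
\end{equation}
Equality holds for $f=d(u,\cdot)$ with $u\in\Med(q)$, so
$\min\Risk_q=2\min F_q$. Fix $v$. With $\mu$ and $q$ ranging over distributions
on $X$, the minimax theorem and \eqref{eq:lower} give
\[
  \min_\mu\max_q\Bigl(\sum_u\mu_uF_q(u)-\langle q,f_v\rangle\Bigr)
  =\max_q\bigl(\min F_q-\langle q,f_v\rangle\bigr)\leq0.
\]
Therefore the following linear program over distributions $\mu$ is feasible:
\begin{equation}
  \text{minimize }\sum_{u,x}\mu_u\,d(u,x)
  \quad\text{subject to}\quad
  \sum_u\mu_u\,d(u,x)\leq f_v(x)\quad(x\in X).
  \label{eq:decoder}
\end{equation}
Let $\mu$ be an optimal solution, and let $\psi(v)$ be a label of largest mass
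under $\mu$, with ties resolved by a fixed rule. Let $\eta\in[0,\infty)^X$ be
optimal multipliers for the constraints in \eqref{eq:decoder}. By linear
programming duality, $\mu$ minimizes $\sum_u\mu_uF_{1+\eta}(u)$ over all
distributions, so it is supported on $\Med(1+\eta)$. The weight $1+\eta$ is
positive, so Theorem~\ref{thm:four} gives $\mu_{\psi(v)}\geq1/4$. For every $q$,
\[
  \Risk_q(v)-\min\Risk_q
  =2\bigl(\langle q,f_v\rangle-\min F_q\bigr)
  \geq2\sum_u\mu_u\bigl(F_q(u)-\min F_q\bigr)
  \geq\tfrac12\bigl(F_q(\psi(v))-\min F_q\bigr).
\]
This is \eqref{eq:regret}. Clearly (iii) implies (i).

\emph{Sharpness.} Take $K_{3,3}$ minus the edge $a_3b_3$, which is admissible by
Appendix~\ref{app:examples}. Let $f$ equal $3/2$ at $a_3$ and $b_3$, and $1$
elsewhere. The only distance above two is $d(a_3,b_3)=3$, so $f\in P$. For
$i\in\{1,2\}$, let $q=(e_{a_i}+e_{a_3})/2$. Then $\min F_q=1$ and
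$\min\Risk_q=2$, while \eqref{eq:dominate} gives $\Risk_q(-f)\leq5/2$. Also
$F_q(a_{3-i})=F_q(b_3)=2$. Thus each of $a_1,a_2,b_3$ has regret $1$ under some
distribution for which the excess risk of $-f$ is at most $1/2$. By symmetry,
the same holds for $b_1,b_2,a_3$. Whichever label a decoder assigns to $-f$, its
constant in \eqref{eq:regret} is at least $2$.
\end{proof}

\section{Extension to Normed Spaces}
\label{app:normed}

We use the following theorem of \citet{Nachbin1950}. If every family of pairwise
intersecting closed balls in a real normed space of finite dimension $k$ has a
common point, then the space is linearly isometric to $\ell_\infty^k$.

\begin{proof}[Proof of Theorem~\ref{thm:normed}]
\emph{Double pairing forces the maximum norm.} Consider pairwise intersecting
closed balls with centers $x$ in a finite set $A$ and radii $r_x\geq0$, so that
$r_a+r_b\geq\|a-b\|$. For a profile $\pi$ on $A$, a perfect pairing $\lambda$ of
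$2\pi$ gives $2\langle\pi,r\rangle\geq\len(\lambda)=2\min F_\pi$. By scaling,
\begin{equation}
  \min F_p\leq\langle p,r\rangle
  \qquad\text{for every rational weight $p$ on }A.
  \label{eq:rational}
\end{equation}
Suppose the balls have no common point. By continuity and coercivity,
$\varepsilon:=\min_u\max_{x\in A}(\|u-x\|-r_x)$ is positive. The convex set
\[
  \{t\in\R^A:\text{there is $u$ with }t_x\geq\|u-x\|-r_x\text{ for all }x\in A\}
\]
is disjoint from $(-\infty,\varepsilon)^A$. Separating the two sets gives a
distribution $p$ on $A$ with $F_p(u)\geq\langle p,r\rangle+\varepsilon$ for all
$u$. Choose a rational weight $p'\geq p$ on $A$ with
$\langle p'-p,r\rangle<\varepsilon$. Then
$\min F_{p'}\geq\min F_p>\langle p',r\rangle$, contradicting
\eqref{eq:rational}. So finite families of pairwise intersecting balls have a
common point. By compactness, so do arbitrary families, and Nachbin's theorem
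applies.

\emph{Double pairing in $\ell_\infty^k$.} A profile $\pi$ has a median by
coercivity; translate it to $0$. For $a\neq0$, let
\[
  \Sigma(a):=\{(i,\sigma)\in\{1,\dots,k\}\times\{\pm1\}:\sigma a_i=\|a\|_\infty\}.
\]
Nonzero points $a,b$ are opposite at $0$ exactly when some
$(i,\sigma)\in\Sigma(a)$ has $(i,-\sigma)\in\Sigma(b)$.

Suppose $\pi$ is not balanced at $0$, and take $T$ and $R$ from
Lemma~\ref{lem:balance}(b); neither contains $0$. Put $h_i:=\sigma$ if
$(i,\sigma)\in\Sigma(a)$ for some $a\in T$, and $h_i:=0$ if there is no such
$\sigma$. This is well defined because no two points of $T$ are opposite. For
small $t>0$, we have $\|a-th\|_\infty=\|a\|_\infty-t$ for all $a\in T$. If
$x\in R$ and $(i,\sigma)\in\Sigma(x)$, then $h_i\neq-\sigma$, so
$\|x-th\|_\infty\leq\|x\|_\infty$ for small $t$. Hence
\[
  F_\pi(th)-F_\pi(0)\leq t\bigl(\pi(N(T))-\pi(T)\bigr)<0,
\]
a contradiction. By Lemma~\ref{lem:balance}(a), $2\pi$ has a pairing centered at
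$0$.

\emph{Pairing in $\ell_\infty^k$.} Let $\pi$ be even with median $0$, and
suppose it has no perfect pairing. Take $C$ and $C'$ from
Lemma~\ref{lem:parity}. Say that $C$ \emph{splits} coordinate $i$ if both
$(i,1)$ and $(i,-1)$ lie in $\bigcup_{a\in C}\Sigma(a)$. The ends of each edge
of $B_0[C]$ have opposite nonzero signs in some split coordinate. If $C$ split
at most one coordinate, $B_0[C]$ would therefore be bipartite. So $C$ splits at
least two coordinates, and so does $C'$. No coordinate is split by both, since
that would make a point of $C$ opposite to a point of $C'$. Thus $k\geq4$, which
proves the pairing property for $k\leq3$.

For $k\geq4$, pad the two triples
\[
  (1,1,0,0),\ (1,-1,0,0),\ (-1,0,0,0)
  \quad\text{and}\quad
  (0,0,1,1),\ (0,0,1,-1),\ (0,0,-1,0)
\]
with zeros. They form a $K_{3,3}$ at scale $1$, so the pairing property fails by
the first part of Example~\ref{ex:k33}.
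\end{proof}

\end{document}
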